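# An Exact Composition Theorem for Censor-Only Blockchain Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blockchain protocols are usually proved incentive compatible one at a time, although they share their miners. Avarikioti, Fuchsbauer, Keer, Maffei and Regen showed that incentive compatibility survives composition if the applications do not influence each other and equilibrium utilities are additive. We show that additivity fails in their censor-only blockchain game. We then give a composition theorem for that game which needs neither hypothesis and has a converse. It covers finite-horizon protocols with non-conflicting transactions, unpredictable or globally predictable leaders, and uncapped history-dependent fees. When players can also make self-payments, a family of protocols resists a coalition in all compositions if and only if one vector of weights on the miners certifies every member of the family.

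For timelocks with a fixed honest fee and unpredictable leaders, we find the optimal bribe against a single instance among all fee functions. We also prove that copies of a $T$-block timelock are incentive compatible in all compositions exactly when the value at stake is at most $1+\lambda_0T$ times the fee. Here $\lambda_0$ is the hashrate that maximises only its immediate income. For $\lambda_0=0.02$ and $T=144$ this ratio is $3.88$, against about $36$ for one instance attacked with a plain fee.

## 1. Introduction

A payment channel is safe only if miners prefer confirming an honest transaction to taking a bribe for withholding it. This preference is normally checked for a single channel. The same miners, however, serve many applications, and a payment promised in one of them can depend on how they behave in all the others.

Avarikioti et al. [1] introduced a framework for such questions. They model applications and consensus as separate games, and compose two applications through a map $g$ by which play in the first selects the version of the second. Their composition theorem [1, Theorem 3.14] says that two incentive compatible (IC) protocols remain IC together under two hypotheses:

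- the map $g$ is *constant*;
- the execution function is *additive*, meaning that utilities under optimal miner play add up across applications.

They expect realistic execution functions to be additive, and leave this open.

Additivity is a property of the miners' equilibrium, and does not follow from the absence of conflicts between transactions. A miner who censors must have something to lose by giving up. One deferred payment can serve this purpose in many successive attacks, so attacks that are unprofitable separately can be profitable together. This happens already for two timelocks in the Censor-Only Blockchain Game (COBG) of [1]. A composition theorem for this game therefore needs a different hypothesis.

### 1.1. Our Contributions

We identify the hypothesis exactly. Throughout, protocols have finite horizons, transactions of different protocols do not conflict, fee functions are uncapped, and leaders are unpredictable or globally predictable.

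To a protocol, a coalition and a vector $\mu$ of weights on the miners, we attach an *excess* $\Delta$. It is computed from that protocol alone, without solving any bribery game. The excess bounds the profit from every bribe and adds up under independent composition. Minimised over $\mu$, it equals the limiting profit per copy when the protocol is run repeatedly and the coalition can make self-payments.

**Summary of Contributions.**

- We give a necessary and sufficient condition for a family of protocols, together with self-payments, to be IC in all compositions (Theorem 3.6). An exact formula extends it to arbitrary maps $g$ (Theorem 3.7).
- We answer the additivity question for these games. Additivity holds if each fee function depends only on its own application (Lemma 3.4), and fails in general (Example 4.5).
- For one timelock and unpredictable leaders, we compute the optimal profit and the optimal censoring probability over all fee functions (Theorems 4.2 and 4.3). The results of [1] are bounds for general fee functions and an exact formula for a plain fee.
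- We prove that $1+\lambda_0T$ is the exact safe ratio of value to fee for composed timelocks with unpredictable leaders (Theorem 4.4).

**Paper Organisation.** Section 2 fixes the model, Section 3 states the composition results, and Section 4 applies them to timelocks. Section 5 discusses earlier work and Section 6 concludes. Proofs are in the appendix.

## 2. Model

We use the COBG of [1], with its payoffs and tie-breaking made explicit. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

### 2.1. The Blockchain Game

The miners are $M=\{0,\dots,m\}$, with $m\ge1$. Their hashrates $\lambda_0\ge0$ and $0<\lambda_1\le\dots\le\lambda_m$ sum to one. Miner $0$ is *myopic* and the others are *rational*. Put $q=1-\lambda_0$ and $\lambda(J)=\sum_{j\in J}\lambda_j$. The application players form a finite set $N$, disjoint from $M$.

Each round has a leader, drawn independently from $\lambda$, who builds its block. Rounds are grouped into epochs of length $D$, and the leaders of an epoch are announced when it starts. This is the globally predictable COBG. The case $D=1$ is the unpredictable COBG, since a proposed block matters only if its author is selected.

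**Definition 2.1 (Ledger Game).** A *ledger game* has a finite horizon $H$, divisible by $D$. A *history* $h$ in a round $t<H$ consists of the leaders announced so far and the earlier blocks. For each $h$, the game specifies a finite, nonempty, ordered set of valid blocks $a$, and *base payoffs* $r_i(h,a)$ for all $i\in N\cup M$.

A ledger game records the timelocks, conflicts, ordinary fees and balance changes of a set of posted transactions.

**Definition 2.2 (Bribe).** A *bribe* is an additional fee function attached to a transaction by its owner. When the transaction is included, the owner pays nonnegative amounts to the miners. These amounts may depend arbitrarily on the leaders and blocks up to and including that round.

Bribes are uncapped unless stated otherwise. Miners know the ledger game and the bribes from round $0$, as when all transactions are posted at time $0$ with timelocks.

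*Optimal play* is defined by backward induction. A rational leader maximises its expected total income, and the myopic leader maximises its income in the current round. Ties go to the first block in the order. This selects a unique profile, as [1] requires.

### 2.2. The Application Game

**Definition 2.3 (Protocol).** A *protocol* $\Pi$ consists of a set of strategy profiles for $N$, an intended profile $\bar\sigma$, and a ledger game $\mathcal G(\sigma)$ for each profile $\sigma$. These ledger games have a common horizon.

Strategy sets may be infinite. A parametrised protocol in the sense of [1] is a family of protocols.

A *coalition* is a set $K\subseteq N\cup\{1,\dots,m\}$ that meets $N$. Its utility is the sum of its members' utilities. As in [1], the blockchain game is a black box, so miners in $K$ still follow optimal play. We use the following notation:

- $O=\{1,\dots,m\}\setminus K$ is the set of rational miners outside $K$.
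- $\Sigma_K$ is the set of profiles that agree with $\bar\sigma$ outside $K$.
- $\bar u_K(\Pi)$ is the expected utility of $K$ under $\bar\sigma$ without bribes.

**Definition 2.4 (Gain and IC).** The *gain* $\gamma_K(\Pi)$ is the supremum of the expected utility of $K$, minus $\bar u_K(\Pi)$, over all $\sigma\in\Sigma_K$ and all bribes on transactions of $K$. The protocol is *$K$-IC* if $\gamma_K(\Pi)=0$. It is *IC* if it is $K$-IC for every $K$ containing at most one miner.

This is the no-deviation condition of [1, Definition 3.10]. Our composition theorem treats each $K$ separately, so it also covers coalitions with several miners.

## 3. Composition

### 3.1. Cross-layer Composition

We first bound what a coalition can gain from the miners in a single protocol.

A *policy* $\varphi$ in $\mathcal G(\sigma)$ selects a valid block at every history. Let $R_i(\varphi)$ be the expected total base payoff of $i$, and let $R_K=\sum_{i\in K}R_i$. If the leader at $h$ is myopic, put
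$$c(h,a)=\max_{a'}r_0(h,a')-r_0(h,a),$$
and otherwise put $c(h,a)=0$. Let $C(\varphi)$ be the expected total of $c$. This is the income that the myopic miner gives up by following $\varphi$.

The *security level* $s_j(\sigma)$ of a rational miner $j$ is the value of the zero-sum game in which $j$ maximises its expected base payoff and all other leaders minimise it. Backward induction gives both sides optimal pure strategies.

**Definition 3.1 (Excess).** For $\mu\in[0,1]^O$, let
$$\psi_K(\sigma,\mu)=\max_\varphi\Big[R_K(\varphi)-C(\varphi)+\sum_{j\in O}\mu_j\big(R_j(\varphi)-s_j(\sigma)\big)\Big],$$
$$\Delta_K(\Pi,\mu)=\sup_{\sigma\in\Sigma_K}\psi_K(\sigma,\mu)-\bar u_K(\Pi).$$
We say that $\mu$ *certifies* $\Pi$ for $K$ if $\Delta_K(\Pi,\mu)\le0$.

The weight $\mu_j$ is the worth to the coalition of one unit of miner $j$'s base income. It is $1$ if the coalition must refund all that $j$ loses, and $0$ if no refund is needed. Computing $\psi_K$ from the security levels is a single-agent dynamic programme.

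**Lemma 3.2.** *For every $\mu\in[0,1]^O$, we have $0\le\gamma_K(\Pi)\le\Delta_K(\Pi,\mu)$.*

### 3.2. Cross-application Composition

**Definition 3.3 (Product).** In the *product* of ledger games, all components have the same leaders. A block is a tuple of valid blocks, one per component. Tuples are ordered lexicographically, and base payoffs add. Shorter games are padded with empty rounds.

In the product $\Pi_1\|\Pi_2$ of protocols, players choose a profile in each component, and the product of the resulting ledger games is played. A *shift* of a protocol delays it by a whole number of epochs.

This is the constant composition of [1] for non-conflicting transactions and unlimited block space. A bribe in a product may depend on all components, just as a fee function in [1] may depend on the whole ordering.

**Lemma 3.4.** *Without bribes, optimal play in a product is componentwise optimal play, from every history. The same holds if each bribe depends only on the leaders and its own component. The quantities $\bar u_K$, $s_j$, $\psi_K$ and $\Delta_K$ add under products and are invariant under shifts.*

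Players of a real blockchain can always send coins to themselves. We model this as a protocol.

**Definition 3.5 (Deployment).** In a *wallet* of horizon $H$, each player may post one self-payment for each round $t<H$, valid in that round. All base payoffs are zero, and the intended profile posts nothing. A *deployment* from a family $\mathcal F$ is a finite product of wallets and shifted copies of members of $\mathcal F$.

If $\Pi$ has horizon $H$, we write $\Pi^{[k]}$ for $k$ consecutive copies of $\Pi$ together with a wallet of horizon $kH$.

**Theorem 3.6 (Composition).** *Fix a coalition $K$ in an unpredictable or globally predictable COBG.*

1. *A deployment whose components, apart from wallets, are shifts of $\Pi_1,\dots,\Pi_k$ has gain at most $\min_\mu\sum_{i=1}^k\Delta_K(\Pi_i,\mu)$.*
2. *For every protocol $\Pi$,*
$$\lim_{k\to\infty}\frac{\gamma_K(\Pi^{[k]})}{k}=\min_{\mu\in[0,1]^O}\Delta_K(\Pi,\mu).$$
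3. *All deployments from a family $\mathcal F$ are $K$-IC if and only if a single $\mu\in[0,1]^O$ certifies every member of $\mathcal F$ for $K$.*

For part 2, the coalition promises each miner one final payment, which is forfeited by any disobedience. The payment covers the miner's shortfall from its security level. It must also exceed the temptation to disobey in the current copy, but this premium is paid only once.

We next allow one application to influence another. Let $(\Pi_2^y)_{y\in\mathcal Q}$ be protocols with a common horizon, and let $g$ map profiles of $\Pi_1$ to $\mathcal Q$. In the *$g$-composition* $\Pi_2\circ_g\Pi_1$ of [1], players choose $\sigma$ in $\Pi_1$ and then a profile of $\Pi_2^{g(\sigma)}$. The product of the two ledger games is played. The intended behaviour is $\bar\sigma$, followed by the intended profile of whichever protocol is reached. Define
$$d_K(\sigma)=\bar u_K\big(\Pi_2^{g(\sigma)}\big)-\bar u_K\big(\Pi_2^{g(\bar\sigma)}\big).$$

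**Theorem 3.7.** *For every $g$, $K$ and $\mu$,*
$$\Delta_K(\Pi_2\circ_g\Pi_1,\mu)=\sup_{\sigma\in\Sigma_K}\Big[\psi_K(\sigma,\mu)-\bar u_K(\Pi_1)+d_K(\sigma)+\Delta_K\big(\Pi_2^{g(\sigma)},\mu\big)\Big],$$
*where $\Sigma_K$ and $\psi_K$ refer to $\Pi_1$. In particular, if $\mu$ certifies every $\Pi_2^y$, then it certifies the $g$-composition if and only if*
$$d_K(\sigma)\le\bar u_K(\Pi_1)-\psi_K(\sigma,\mu)\qquad\text{for all }\sigma\in\Sigma_K.\tag{1}$$

A $g$-composition is itself a protocol. Theorems 3.6 and 3.7 thus reduce the security of deployments of dependent applications to quantities computed on their components.

**Remark 3.8.** There is an elementary analogue for an arbitrary blockchain with an additive execution function. If the components are IC, the best deviation starting with $\sigma$ earns $u_K(\sigma)+\bar u_K(\Pi_2^{g(\sigma)})$, where $u_K(\sigma)$ is the utility in $\Pi_1$. The composition is therefore IC exactly when (1) holds for all admissible coalitions, with $u_K(\sigma)$ in place of $\psi_K(\sigma,\mu)$. For constant $g$ we have $d_K=0$, which gives [1, Theorem 3.14].

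## 4. Case Studies

We now study the main example of [1]. In this section leaders are unpredictable, $T\ge1$ and $\kappa>1$. The honest fee is fixed and serves as the unit of currency.

**Definition 4.1 (Timelock Protocol).** The protocol $\mathcal T(T,\kappa)$ runs in rounds $0,\dots,T$.

- A transaction $x_1$ of player $B$ is posted automatically. It is valid from round $0$ and pays a fee of $1$ from $B$ to the miner who includes it.
- Player $A$ may post a conflicting transaction $x_2$, valid in round $T$. It has no base fee and moves $\kappa$ from $B$ to $A$.

The intended behaviour is not to post $x_2$. Ties favour including $x_1$.

### 4.1. A Timelock in Isolation

For a rational miner $l$, let
$$\rho_l=\lambda_l\sum_{s=0}^{T-1}(q-\lambda_l)^s.$$
This is the probability that $l$ leads one of the rounds $1,\dots,T$ before the myopic miner leads any of them.

**Theorem 4.2.** *If $A\in K$ and $B\notin K$, then*
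$$\gamma_K\big(\mathcal T(T,\kappa)\big)=\sum_{j=1}^m\lambda_jG_j^+,\qquad G_j=q^{T-1}(\kappa-\lambda_0)-1-\sum_{l\in O\setminus\{j\}}\rho_l.$$
*Every other coalition has gain zero.*

Since $\rho_l$ increases with $\lambda_l$, player $A$ alone cannot profit exactly when
$$\kappa\le\lambda_0+q^{1-T}\Big(1+\sum_{l<m}\rho_l\Big).$$
The protocol is IC exactly when this holds with the sum restricted to $l<m-1$.

The analysis in [1] instead limits the total bribe to $\kappa$ on every chain, and asks for the probability that $x_2$ is included. This problem also has an exact solution. Put $\pi_l^T=\lambda_l$ for $l\ge1$, and $S^T=\kappa-1$. For $t=T-1,\dots,0$, define
$$\begin{aligned}
\Gamma^t&=\{j\ge1:\ \pi_j^{t+1}+S^{t+1}>1\},\\
S^t&=\sum_{j\in\Gamma^t}\lambda_j\big(\pi_j^{t+1}+S^{t+1}-1\big),\\
\pi_l^t&=\lambda_l+\lambda(\Gamma^t\setminus\{l\})\,\pi_l^{t+1}.
\end{aligned}$$
Informally, $\pi_l^t$ is what miner $l$ can secure by including $x_1$ at its next turn, and $S^t$ is the expected budget not yet committed.

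**Theorem 4.3.** *Among bribes on $x_2$ that pay at most $\kappa$ in total on every chain, the maximum probability that $x_2$ is included is $\prod_{t=0}^{T-1}\lambda(\Gamma^t)$.*

The formula takes $O(mT)$ arithmetic operations to evaluate. Consider the running example of [1], with $\lambda=\frac1{10}(2,1,3,4)$ and $T=8$. A budget of $11$ already attains the upper bound $q^T\approx0.17$ of [1, Theorem 4.5], whereas a plain fee of $25$ attains about $0.11$.

### 4.2. Timelocks under Composition

**Theorem 4.4.**

1. *The vector $\mu=(1,\dots,1)$ certifies $\mathcal T(T,\kappa)$ for every coalition if $\kappa\le1+\lambda_0T$. Hence every deployment of timelock protocols that each satisfy this inequality is $K$-IC for all $K$. The protocols may differ in their players, timelocks and fee units.*
2. *If $\kappa>1+\lambda_0T$, some product of shifted copies of $\mathcal T(T,\kappa)$ is not IC, even without a wallet. For $k\ge T$ copies starting in rounds $0,\dots,k-1$, the gain of $A$ is at least*
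$$q^T\big(k(\kappa-1-\lambda_0T)-1\big)-m(2T+2).$$

For $\lambda_0>0$, the safe ratio thus grows exponentially with $T$ in isolation, but only linearly under composition. In the attack, each successful $x_2$ carries an immediate payment to a myopic leader for censoring the other copies. The rational miners are paid once, at the end.

For $\lambda=(0.02,0.49,0.49)$ and $T=144$, the parameters used in [1], we obtain the following thresholds.

| Setting | Largest safe $\kappa$ |
|---|---|
| One instance, plain fee [1] | about $36$ |
| One instance, any bribe, $A$ alone | about $35.3$ |
| One instance, any bribe, $A$ with one miner | about $18.0$ |
| Any number of instances, $A$ alone or any coalition | $3.88$ |

For example, at $\kappa=35$ player $A$ cannot profit from one instance, but profits from $350$ instances.

**Example 4.5 (Additivity fails).** Take $\lambda_0=0$, four equal miners, $T=10$ and $\kappa=2.75$. Then $\rho_l=1-(3/4)^{10}>0.94$, so the protocol is IC by Theorem 4.2.

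Run two copies consecutively. Player $A$ posts both copies of $x_2$, and the second pays every miner $1.3$ if both are included. A leader who spoils the attack earns at most $1$ from the current copy and, in expectation, at most $1/4$ from a later one. By backward induction all leaders comply, and $A$ gains $5.5-5.2>0$.

A constant composition of two IC protocols is therefore not IC. By [1, Theorem 3.14], the execution function is not additive, although balances add up on every chain.

**Example 4.6 (The certificate must be common).** Let $K=\{A\}$ and $m\ge2$. Consider a protocol without moves in which $B$ posts two transactions, each with fee $1$. The first is valid only in round $0$. The second is valid only in round $1$, and only if the first was included.

Including both gives $R_j=2\lambda_j$, while $s_j=\lambda_j+\lambda_j^2$. The excess is $\sum_j\mu_j\lambda_j(1-\lambda_j)$, so the only certificate is $\mu=0$. On the other hand, $\Delta_K(\mathcal T(T,\kappa),0)\ge q^{T+1}\kappa>0$, by the policy in which exactly the rational leaders support $x_2$.

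For $\kappa\le1+\lambda_0T$, each of these two protocols is thus $K$-IC in all its own deployments, but some deployment of both is not. The attacker obtains censorship by threatening the miners' income from the other application.

**Remark 4.7.** Following [1, Definition 2.5], our myopic miner accepts immediate payments. Suppose instead that it ignores bribes, includes all self-payments, and otherwise builds the first block that maximises its base payoff. Treat its rounds as chance moves in policies and security levels, so that $C=0$. The proofs for Section 3 then apply with the payments to miner $0$ deleted.

The recursion in Lemma A.1 becomes $V_t=q\max(1,V_{t+1})$, giving excess at most $(q^{T+1}\kappa-q)^+$ at $\mu=(1,\dots,1)$. For $K=\{A\}$, the policy in which all rational leaders support $x_2$ gives excess at least $q^{T+1}\kappa-q$ for every $\mu$. The threshold for deployments, wallets included, is then exactly $q^{-T}$. For the parameters above this is about $18.3$.

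## 5. Related Work

*Composition of rational protocols.* The closest result is [1, Theorem 3.14]. It applies to any blockchain, but assumes additivity and constant $g$, and has no converse. The framework, the COBG and the miners' recursion used in Appendix A.6 are all from [1]. Zappalà et al. [2] earlier studied the composition of blockchain games that are assumed to be independent.

*Composition of smart contracts.* Babel et al. [3] and Bartoletti et al. [4, 5] define composability through extractable value. There, interference passes through contract state and tokens. Here it passes through miner incentives, and occurs even between applications with disjoint state.

*Timelock bribing.* Winzer et al. [6] analyse censorship contracts, including deferred payments and payments per block. Our attacks use both kinds of payment. Nadahalli et al. [7] and Tsabary et al. [8] study bribes paid as a plain fee on the timelocked transaction. Berger et al. [9] derive budget thresholds, linear in the challenge period, for a bidding game with myopic proposers. Saraf et al. [10] price censorship with concurrent proposers. Theorem 4.4 concerns many instances and a mixture of myopic and far-sighted miners, and shows that only the myopic share contributes to the term linear in $T$.

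*Repeated games and contracts.* Several ideas in our proofs come from economics. Pooling incentive constraints across markets is due to Bernheim and Whinston [11]. Reusing one punishment over many periods appears in Abreu et al. [12], and Laux [13] shows that combining projects reduces limited-liability rents. Minmax threats are standard in folk theorems [14], and Fudenberg and Levine [15] describe limiting payoffs through weighted sums. Steering play by promises that are never paid is the idea of $k$-implementation [16]. The proof of Theorem 4.3 uses promised utilities, as in [17].

*This work.* We combine these ideas into a condition on individual protocols that is necessary and sufficient for composition in the COBGs considered. We are not aware of an earlier characterisation of this kind.

## 6. Conclusion

In censor-only blockchain games, incentive compatibility does not compose. For finite-horizon protocols with non-conflicting transactions, and with self-payments allowed, security in all compositions is equivalent to the existence of a common certificate. For timelocks with unpredictable leaders, the resulting safe ratio is $1+\lambda_0T$.

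Our results do not cover locally predictable leaders, limited block space, or players who react to the chain. The converse in Theorem 3.6 uses large payments off the equilibrium path. The attack in Theorem 4.4 needs no such threats, but individual bribes in it exceed the value of one instance. The sufficient conditions remain valid for attackers with limited capital, while exact thresholds under composition for such attackers remain open.

## Appendix A. Proofs

### A.1. Proof of Lemma 3.2

Choosing $\bar\sigma$ without bribes shows that $\gamma_K\ge0$.

Fix $\sigma\in\Sigma_K$ and bribes. Let $\varphi$ be the resulting optimal play, and $P_j$ the expected bribe income of miner $j$. Payments inside $K$ cancel, so the utility of $K$ is
$$R_K(\varphi)-P_0-\sum_{j\in O}P_j.$$

When miner $0$ builds a block at $h$, its base payoff plus its bribe is at least $\max_{a'}r_0(h,a')$. Hence $P_0\ge C(\varphi)$.

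A rational miner $j$ could switch to a strategy that guarantees its security level. Since bribes are nonnegative, $R_j(\varphi)+P_j\ge s_j(\sigma)$. Therefore
$$P_j\ge\mu_jP_j\ge\mu_j\big(s_j(\sigma)-R_j(\varphi)\big).$$
The utility of $K$ is thus at most $\psi_K(\sigma,\mu)$. ∎

### A.2. Proof of Lemma 3.4

The cost $c$ adds across components, because the maximum of a separable sum over a product set is the sum of the maxima.

Optimal play without bribes, the security levels, and the maximum in $\psi_K$ are all computed by backward induction. Each step maximises or minimises a current payoff plus an expected continuation value. For the myopic leader in optimal play, the continuation value is omitted. The type of step depends only on the leader, who is common to the components.

Suppose that the continuation values are sums of component values. Then the objective at the current history is a sum of terms, each depending on one component's block. Its optimisers form the product of the component sets of optimisers, and the lexicographically first optimiser is the tuple of the first ones. So choices are componentwise and values add, which completes the induction.

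The excess adds because $\Sigma_K$ is a product set. A bribe depending only on the leaders and its own component can be absorbed into that component's base payoffs. Finally, a shift only adds empty epochs, whose leaders are independent of the later ones. ∎

### A.3. Proof of Theorem 3.6

As a supremum of affine functions of $\mu$, the excess is lower semicontinuous. It takes values in $[0,\infty]$ by Lemma 3.2. Hence all minima in the statement are attained.

**Part 1.** A wallet has excess zero. Apply Lemma 3.2 to the deployment, and then Lemma 3.4.

**Part 2.** Part 1 gives the upper bound. Fix a real number $\theta<\min_\mu\Delta_K(\Pi,\mu)$. We show that $\gamma_K(\Pi^{[k]})\ge k\theta-O(1)$.

*Choosing the plans.* A *plan* is a pair $(\sigma,\varphi)$, with $\sigma\in\Sigma_K$ and $\varphi$ a policy in $\mathcal G(\sigma)$. Associate with it the vector $z$ with coordinates
$$z_*=R_K(\varphi)-C(\varphi)-\bar u_K(\Pi),\qquad z_j=R_j(\varphi)-s_j(\sigma)\quad(j\in O).$$
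The open sets $\{\mu:z_*+\sum_j\mu_jz_j>\theta\}$ cover $[0,1]^O$, so finitely many of them do. By the minimax theorem for bilinear functions on compact convex sets, some convex combination $\bar z$ of these finitely many vectors satisfies
$$\bar z_*-\sum_{j\in O}\bar z_j^-=\min_\mu\Big(\bar z_*+\sum_{j\in O}\mu_j\bar z_j\Big)>\theta.\tag{2}$$

The inequality is strict, so we may take the coefficients to be rational. There is then a periodic sequence of plans $(\sigma^n,\varphi^n)_{n\ge1}$ whose vectors $z^n$ average to $\bar z$ over a period. Choose a constant $\Lambda$, independent of $k$, with two properties:

- In every $\mathcal G(\sigma^n)$, the absolute base payoffs of any participant sum to at most $\Lambda$ along any play.
- Any $\ell$ consecutive vectors $z^n$ sum to within $\Lambda$ of $\ell\bar z$ in every coordinate.

Put $L=2k\Lambda+1$ and $\varepsilon=1/(kH)$. Let $F_j=k\bar z_j^-+3\Lambda+1$ for $j\in O$, and $F_j=L$ for miners in $K$.

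*The deviation.* The coalition plays $\sigma^n$ in copy $n$, and one of its application players posts a self-payment for every round. The *prescribed block* in copy $n$ consists of the block chosen by $\varphi^n$ and the current self-payment. A chain is *on track* if all its blocks are prescribed. The self-payments carry the following bribes and no others.

- If the chain, including the current block, is on track, a myopic leader receives $c(h,a)+\varepsilon$.
- If the chain is on track through the last round, each rational miner $j$ receives $F_j$ in that round.
- Suppose the first non-prescribed block was built by a rational miner $j$. Then every later leader other than $j$ receives $L$ whenever it builds the *punishing block*. This consists of the self-payment and the block chosen by the minimising side in the game defining $s_j$ for the current copy.

*Play off track.* Suppose $j$ has left the track first. We claim that all other leaders then always punish. Assume this for later rounds. The current choice of a leader other than $j$ does not affect its later bribes, and changes its total base payoff by at most $2k\Lambda<L$. So it strictly prefers to punish, whether it is rational or myopic. This proves the claim.

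Consequently, if $j$ leaves the track in copy $n$, its expected income from that round onwards is at most
$$\Lambda+\sum_{i=n+1}^ks_j(\sigma^i).\tag{3}$$
Here we use that later copies lie in later epochs, so their leaders are independent of the current history.

*Play on track.* We show by backward induction that every leader strictly prefers the prescribed block. For the myopic leader, this follows from the definition of $c$. A rational leader $j$ who complies in copy $n$ expects at least
$$-\Lambda+\sum_{i=n+1}^kR_j(\varphi^i)+F_j.$$
For $j\in O$, this exceeds (3) by
$$F_j-2\Lambda+\sum_{i=n+1}^kz_j^i\ \ge\ F_j-3\Lambda-k\bar z_j^-=1.$$
For $j\in K$, the difference is at least $L-2k\Lambda=1$.

*The gain.* Play therefore stays on track. By Lemma 3.4, the intended utility is $k\bar u_K(\Pi)$. The gain is at least
$$\sum_{n=1}^kz_*^n-kH\varepsilon-\sum_{j\in O}F_j\ \ge\ k\Big(\bar z_*-\sum_{j\in O}\bar z_j^-\Big)-\Lambda-1-m(3\Lambda+1).$$
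By (2), this is at least $k\theta-O(1)$.

**Part 3.** Sufficiency follows from part 1.

Suppose there is no common certificate. The sets of certificates of the members of $\mathcal F$ are closed subsets of a compact cube. Hence some finitely many members $\Pi_1,\dots,\Pi_n$ already have no common certificate. Let $\Pi$ be their product.

Excesses are nonnegative and add, so $\Delta_K(\Pi,\mu)>0$ for every $\mu$. The minimum is attained and hence positive. By part 2, the deployment $\Pi^{[k]}$ has positive gain for large $k$. ∎

### A.4. Proof of Theorem 3.7

A deviation by $K$ results in a profile $\sigma\in\Sigma_K$ of $\Pi_1$ and a profile $\sigma'$ of $\Pi_2^{g(\sigma)}$ that agrees with the intended one outside $K$. Every such pair arises from a deviation.

By Lemma 3.4, the value of $\psi_K$ at this pair is the sum of its two component values. Its supremum over $\sigma'$ is
$$\psi_K(\sigma,\mu)+\bar u_K\big(\Pi_2^{g(\sigma)}\big)+\Delta_K\big(\Pi_2^{g(\sigma)},\mu\big).$$
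By the same lemma, the intended utility is $\bar u_K(\Pi_1)+\bar u_K(\Pi_2^{g(\bar\sigma)})$. Subtracting it and taking the supremum over $\sigma$ gives the formula. Condition (1) follows because a certified protocol has excess exactly zero, by Lemma 3.2. ∎

### A.5. Proof of Theorem 4.2

Call $x_1$ *pending* in a round if neither transaction was included earlier. We first bound the excess.

**Lemma A.1.** *For $\mu=(1,\dots,1)$ and every $K$,*
$$\Delta_K\big(\mathcal T(T,\kappa),\mu\big)\le(\kappa-1-\lambda_0T)^+.$$
*This excess is zero unless $A\in K$ and $B\notin K$.*

*Proof.* A miner's base income is at most $1$, and the first leader can always take it. So $s_j=\lambda_j$, and
$$\bar u_K+\sum_{j\in O}s_j=q-\mathbf 1_{B\in K}.$$

Add $\mathbf 1_{B\in K}$ to the combined base payoff of $K\cup O$, and call the result the *reward*. The excess is the maximal expected reward, minus myopic costs, minus $q$. The reward is $1$ if a rational miner includes $x_1$, and $0$ if the myopic miner does. It is at most $\kappa$ if $x_1$ is never included. Each round in which the myopic leader leaves out a pending $x_1$ costs $1$.

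The optimal value from round $t$, with $x_1$ pending, is therefore at most $V_t$, where $V_{T+1}=\kappa$ and
$$V_t=q\max(1,V_{t+1})+\lambda_0(V_{t+1}-1)^+=q+(V_{t+1}-1)^+.$$
By induction, $(V_t-1)^+=(\kappa-1-\lambda_0(T+1-t))^+$. The excess is at most $V_0-q=(V_1-1)^+$, as claimed.

Unless $A\in K$ and $B\notin K$, the reward never exceeds $1$. We may then replace $\kappa$ by $1$, which gives excess zero. ∎

By Lemmas 3.2 and A.1, it remains to treat $A\in K$ and $B\notin K$. Only $x_2$ can then carry a bribe. If $x_2$ is not posted, or the first leader is myopic, $x_1$ is included at once and nothing is gained. We condition on a rational first leader $j$, and show that the supremum of the conditional gain is $G_j^+$.

*Upper bound.* Under optimal play, one of the two transactions is included by round $T$. So $A$ and the miners together receive $1+(\kappa-1)I$, where $I$ indicates the inclusion of $x_2$.

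Miner incomes are nonnegative, and a miner who leads while $x_1$ is pending has conditional expected income at least $1$. Let $Z$ count the distinct members of $(O\cup\{0\})\setminus\{j\}$ who lead while $x_1$ is pending. The miners in this set receive at least $\mathbb E Z$ in expectation. A further $1$ must be subtracted for $j$. If $j\in O$, it is a lower bound on its income, and if $j\in K$, it is the intended utility of $K$. The conditional gain is therefore at most $\mathbb E[(\kappa-1)I-Z]$.

Call play *persistent* if rational leaders always censor before round $T$, the myopic leader includes $x_1$ before round $T$, and $x_2$ is included whenever $x_1$ is pending in round $T$. Under persistent play,
$$\mathbb E[(\kappa-1)I-Z]=(\kappa-1)q^{T-1}-(1-q^T)-\sum_{l\in O\setminus\{j\}}\rho_l=G_j.$$

Actual play differs from persistent play only by including $x_1$ at a history where persistent play would not. Let $p$ be the probability that this happens. At any such history, continuing persistently would change $(\kappa-1)I-Z$ by at least $G_j$ in conditional expectation. Indeed, the success probability from there is at least $q^{T-1}$. Also, since at most $T$ rounds remain, the expected further increase of $Z$ is at most $(1-q^T)+\sum_{l\in O\setminus\{j\}}\rho_l$.

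Hence under actual play $\mathbb E[(\kappa-1)I-Z]\le(1-p)G_j\le G_j^+$.

*Lower bound.* If $G_j\le0$, pay nothing when $j$ leads first. Then $j$ includes $x_1$, and the conditional gain is zero.

Otherwise, let $p_t=q^{T-1-t}$ for $t<T$, and $p_T=1$. Let $x_2$ pay $(1+\varepsilon)/p_t$ to each miner whose first turn as leader was round $t$. Since $p_t$ is nondecreasing, backward induction shows that every rational leader, and the myopic leader in round $T$, expects more than $1$ from persistent play. So play is persistent.

Each $l\in O\setminus\{j\}$ receives $(1+\varepsilon)\rho_l$ in expected bribes. Miner $j$ receives $1+\varepsilon$, and miner $0$ receives $(1+\varepsilon)\lambda_0q^{T-1}$. Since $x_2$ is included with probability $q^{T-1}$, the conditional gain tends to $G_j$ as $\varepsilon\to0$.

The bribe can be chosen separately for each first leader, so averaging over $j$ proves the theorem. ∎

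### A.6. Proof of Theorem 4.3

Let $h$ be a sequence of $t$ leaders after which $x_1$ is pending, and let $w_l(h)$ be the expected income of rational miner $l$ from there. For $t<T$, the censoring miners are $\Gamma(h)=\{j\ge1:w_j(hj)>1\}$, and as in [1],
$$w_l(h)=\lambda_l\max\big(1,w_l(hl)\big)+\sum_{j\in\Gamma(h)\setminus\{l\}}\lambda_jw_l(hj).\tag{4}$$
Note that $0\le\pi_l^t\le1$, by induction.

*Upper bound.* For any admissible bribe, we prove by backward induction that
$$\sum_{l\ge1}\big(w_l(h)-\pi_l^t\big)^+\le S^t,\tag{5}$$
and that $\Gamma(h)\subseteq\Gamma^t$ for $t<T$.

In round $T$, the leader receives at least $1$, and all income beyond this unit totals at most $\kappa-1$. Averaging over the leader gives (5).

Let $t<T$ and $j\in\Gamma(h)$. By induction, $1<w_j(hj)\le\pi_j^{t+1}+S^{t+1}$, so $j\in\Gamma^t$. From (4),
$$\big(w_l(h)-\pi_l^t\big)^+\le\mathbf 1_{l\in\Gamma(h)}\lambda_l\big(w_l(hl)-1\big)+\sum_{j\in\Gamma(h)\setminus\{l\}}\lambda_j\big(w_l(hj)-\pi_l^{t+1}\big)^+.$$
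Sum over $l$. For $j\in\Gamma(h)$, the coefficient of $\lambda_j$ is
$$w_j(hj)-1+\sum_{l\ne j}\big(w_l(hj)-\pi_l^{t+1}\big)^+\le\pi_j^{t+1}+S^{t+1}-1,$$
by (5) at $hj$. This proves (5) at $h$.

At every history in round $t<T$, censoring thus continues with probability at most $\lambda(\Gamma^t)$. The upper bound follows.

*Lower bound.* We may assume that every $\Gamma^t$ is nonempty, so that every $S^t$ is positive. We prove the following by backward induction. For every $h$ of length $t$ and every $e\in\mathbb R_{\ge0}^m$ with $\sum_le_l<S^t$, there is an admissible bribe on the continuations of $h$ such that:

- $w_l(h)\ge\pi_l^t+e_l$ for all $l\ge1$;
- along play from $h$, exactly the miners in $\Gamma^s$ censor in each round $s<T$, and $x_2$ is included if $x_1$ is pending in round $T$.

For $t=T$, pay the leader $1+\varepsilon$, and pay every rational miner $l$ a further $e_l$. The total is at most $\kappa$ for small $\varepsilon>0$.

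For $t<T$, pay nothing after a leader outside $\Gamma^t$, who then includes $x_1$. For $j\in\Gamma^t$, put $\delta_j=\pi_j^{t+1}+S^{t+1}-1>0$, and apply the induction hypothesis at $hj$ with
$$e'_l=\frac{e_l}{S^t}\,\delta_j+\mathbf 1_{l=j}\big(1-\pi_j^{t+1}+\varepsilon\big).$$
For small $\varepsilon$ we have $\sum_le'_l<\delta_j+1-\pi_j^{t+1}=S^{t+1}$, as required. Then $w_j(hj)>1$, so $j$ censors. By (4),
$$w_l(h)\ge\pi_l^t+\frac{e_l}{S^t}\sum_{j\in\Gamma^t}\lambda_j\delta_j=\pi_l^t+e_l.$$
Taking $t=0$ and $e=0$ gives a bribe that attains the bound. ∎

### A.7. Proof of Theorem 4.4

**Part 1** follows from Lemma A.1 and Theorem 3.6. Changing the fee unit of a protocol only rescales its excess.

**Part 2.** Copy $n\in\{0,\dots,k-1\}$ occupies rounds $n,\dots,n+T$. Let $n_t$ be the number of copies that occupy round $t$. Then $n_t\le T+1$ and $\sum_tn_t=k(T+1)$.

Player $A$ posts every copy of $x_2$. The prescribed block is empty in rounds $t<T$, and contains exactly the $x_2$ of copy $t-T$ in rounds $t\ge T$. Bribes are paid only if all blocks, including the current one, are prescribed. In that case:

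- the $x_2$ of round $t$ pays a myopic leader $n_t+1/k$;
- the last $x_2$ also pays every rational miner $j$ the amount $F_j=k\lambda_j+(2T+2)q^{-T}$.

Off track there are no bribes. By Lemma 3.4, every copy that has not yet started then gives miner $j$ expected income $\lambda_j$.

On track, the myopic leader includes the pending copies of $x_1$ in rounds $t<T$, and complies in rounds $t\ge T$. We show by backward induction that rational leaders always comply.

Leaving the track gives $j$ at most $T+1+k\lambda_j$ in expectation. If $j$ complies, play stays on track to the end with some probability $p\ge q^T$. Otherwise it leaves the track before round $T$, and the copies starting from round $T$ onwards give $j$ expected income $(k-T)\lambda_j\ge k\lambda_j-T$. Compliance is therefore worth at least
$$pF_j+(1-p)(k\lambda_j-T)\ge k\lambda_j+T+2,$$
which is strictly better.

If one of the first $T$ leaders is myopic, $A$ neither pays nor receives anything. With probability $q^T$ none of them is, and then all $k$ copies of $x_2$ are included. Conditional on this event, the expected profit of $A$ is at least
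$$k\kappa-\lambda_0k(T+1)-1-\sum_{j=1}^mF_j=k(\kappa-1-\lambda_0T)-1-m(2T+2)q^{-T}.$$
Multiplying by $q^T$ gives the stated bound, which is positive for large $k$. ∎
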